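# The Price of Weight Tying: Sharp Interpolation Thresholds for Single-Index Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Dai, Koehler and Srebro (2023) bound the test error of a weight-tied two-layer network on Gaussian data in terms of its Lipschitz constant $\Lambda$. For $n$ isotropic samples in dimension $d$, their bound rules out interpolating random signs when $\Lambda$ is below $\sqrt{n/d}$. We determine how far this can be improved. For $1\ll n/d\le(1-\varepsilon)\log_2 n$, the true threshold is $(1+o(1))\sqrt{2/\pi}\;2^{n/d}$. Below it almost no labeling can be interpolated, and above it one periodic link interpolates all $2^n$ labelings. For arbitrary covariance, the capacity is of order $\log\det(I+\Lambda^2\Sigma)$ rather than $\operatorname{Tr}(\Lambda^2\Sigma)$. When the labels carry signal, we prove an optimistic rate and a matching norm bound, and the consistent loss turns out to be the log loss. In a single-index model, the minimal complexity interpolant recovers the true direction and has asymptotically twice the Bayes error.

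## 1 Introduction

Interpolation learning is often analyzed in two steps. One bounds the test error of every interpolant of a given complexity, and then computes the least complexity needed to interpolate. When the two calculations match, they give the risk of the minimal complexity interpolant and identify the loss that it implicitly minimizes. Zhou et al. (2023) carried out both steps for phase retrieval and ReLU regression, using an optimistic rate for square-root Lipschitz losses.

They also took the first step for two-layer networks whose hidden units share a weight vector,
$$h(x)=\sum_{j=1}^N a_j\,(\langle w,x\rangle-b_j)_+,\qquad b_1<\dots<b_N .$$
Their complexity measure is $\Lambda=\|w\|_2\max_j|a_1+\dots+a_j|$, which is the Lipschitz constant of $h$. Under a moment condition and a bound on the width, and up to lower order terms, their Corollary 2 gives
$$\sqrt{L(h)}\le\sqrt{\hat L(h)}+\sqrt{\operatorname{Tr}(\Lambda^2\Sigma)/n}\tag{1}$$
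for the square loss. The second step was not taken for this model, so it was not known whether (1) has the right dependence on $\Lambda$.

In this paper, we take the second step. For isotropic data, (1) locates the interpolation threshold correctly when $d\gg n$. When $d\ll n$ it is off by an exponential factor, and we find the threshold together with its leading constant. The main difficulty is the construction. It amounts to showing that a random convex body whose volume is roughly one covers the whole torus $\mathbb R^n/\mathbb Z^n$. The same covering argument gives the capacity for every covariance. It also yields the best possible replacement of (1) for interpolants with clipped outputs, and the limiting risk of the minimal complexity interpolant.

## 2 Related Work

**Optimistic rates and robustness.** The two-step method goes back to Koehler et al. (2021). Lower bounds on the Lipschitz constant of an interpolant are also studied as laws of robustness (Bubeck, Li and Nagaraj 2021; Bubeck and Sellke 2021; Shmalo 2026). Those results cover much larger classes than ours and, like (1), give bounds of square-root type.

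**Projections of Gaussian samples.** The capacity of a monotone link is classical (Cover 1965; Gardner 1988). The closest work on general links is by Montanari and Zhou (2022). Following Bickel, Kur and Nadler (2018), they give inner and outer bounds on the empirical laws of projections of a Gaussian sample. Their KL–Wasserstein outer bound contains the same entropy count as our Lemma 3. That count already shows that $\Lambda$ must be exponential in $n/d$, and we claim no novelty for this. Our contribution is the exact threshold, the constructions, and their consequences for learning. Periodic links on Gaussian data also appear in work on computational hardness (Bruna et al. 2021; Song, Zadik and Bruna 2021).

**Tempered overfitting.** Twice the Bayes square loss is the limiting risk of the nearest neighbor rule (Cover and Hart 1967). Manoj and Srebro (2023) found the same behavior for shortest-program interpolation under random label noise, and our Theorem 3 is a description length argument in that spirit. Tempered overfitting of ReLU networks with one-dimensional inputs was studied by Kornowski, Yehudai and Shamir (2023) and by Joshi, Vardi and Srebro (2024).

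**Geometric tools.** We borrow four ideas. Completing an almost-covering by random translates is due to Rogers (1959); see also Ordentlich, Regev and Weiss (2022). Our Fourier estimate is in the style of the smoothing lemma of Micciancio and Regev (2007). Lemma 2 is the theorem of Kashin (1977) and Garnaev and Gluskin (1984). The parametrization in Lemma 4 is the standard tiling of a zonotope by parallelepipeds (Shephard 1974).

## 3 Problem Formulation

We observe $n$ independent pairs $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$. We write $X$ for the $n\times d$ design matrix and $\alpha=n/d$. We assume:

**(A)** Gaussian features: $x\sim N(0,\Sigma)$, with $\Sigma=I_d$ except in Section 5.1.

**(B)** Multi-index labels: $\mathbb E[y\mid x]=\mu(x)$, where $\mu$ is a fixed measurable function of the first $k$ coordinates and $k$ is fixed. *Random labels* means $\mu=0$.

Let
$$\mathcal N(\Lambda)=\{x\mapsto\phi(\langle w,x\rangle):\ \|w\|=1,\ \phi:\mathbb R\to[-1,1]\text{ is }\Lambda\text{-Lipschitz}\}.$$
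An interpolant satisfies $h(x_i)=y_i$ for all $i$, and the test error is $L(h)=\mathbb E(h(x)-y)^2$. The least $\Lambda$ for which $\mathcal N(\Lambda)$ contains an interpolant is
$$\Lambda^*(y)=2\Big/\max_{\|w\|=1}\ \min_{y_i\ne y_j}|\langle w,x_i-x_j\rangle| .\tag{2}$$
This is also the infimum of the complexity in (1) over interpolating networks of any width. Indeed, clipping a network to $[-1,1]$ does not increase its Lipschitz constant. Conversely, any link can be replaced by a piecewise linear one with the same values at the projected sample points.

All limits are as $n\to\infty$, and "w.h.p." means with probability tending to one. Unmarked norms are Euclidean or operator norms, and unmarked logarithms are natural. The letters $c,C$ denote positive absolute constants.

## 4 The Interpolation Threshold

**Theorem 1.** *There are absolute constants $C$ and $\alpha_0$ with the following property. Fix $\varepsilon>0$, and assume (A) and $\alpha_0\le\alpha\le(1-\varepsilon)\log_2n$. Then w.h.p.:*

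*(i) simultaneously for all $y\in\{\pm1\}^n$,*
$$\Lambda^*(y)\le(1+C\alpha^{-1/4})\sqrt{2/\pi}\;2^{\alpha};$$

*(ii) for random labels,*
$$\Lambda^*(y)\ge(1-C/\alpha)\sqrt{2/\pi}\;2^{\alpha}.$$

Thus the hardest labeling costs asymptotically no more than a random one. Part (i) uses one link chosen before seeing the data, so learning the link does not even improve the leading constant. The resulting networks have width $O(n^{1-2\varepsilon/3})$, which is within the range of widths covered by (1).

To describe the link, let $\phi_\Delta$ be the following trapezoidal wave of period one. It equals $+1$ within distance $\frac14-\frac\Delta2$ of $\mathbb Z$, equals $-1$ within the same distance of $\mathbb Z+\frac12$, and is linear in between. It is $(2/\Delta)$-Lipschitz. Let $Q_\Delta$ be the centered cube of side $\frac12-\Delta$, let $B_d$ be the unit ball, and let $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. Looking at the points $((1-y_i)/4)_{i\le n}$ of the torus shows that
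$$Q_\Delta+R\,XB_d\ \text{ covers }\ \mathbb T^n\quad\Longrightarrow\quad\Lambda^*(y)\le2R/\Delta\ \text{ for all }y.\tag{3}$$

For $\Delta=1/(2\alpha)$ and $\Lambda=2R/\Delta$, the body in (3) has volume about $2^{-n}(\sqrt{\pi/2}\,\Lambda)^d$. The threshold in Theorem 1 is the point where this volume reaches one.

The next result treats the dimensions on either side of Theorem 1.

**Proposition 1.** *Assume (A) and random labels. W.h.p., $\Lambda^*=(1+o(1))\sqrt{n/d}$ if $n/d\to0$, and $\Lambda^*=n^{2+o(1)}/d$ if $1\le d\le n/\log_2n$.*

So (1) is sharp when $d\gg n$, and the upper limit $\log_2n$ in Theorem 1 cannot be raised by any constant factor greater than one.

## 5 Applications

### 5.1 Capacity for Arbitrary Covariance

By (1), interpolating $n$ random signs requires $n\lesssim\operatorname{Tr}(\Lambda^2\Sigma)$. The correct quantity is a log-determinant.

**Theorem 2.** *There are absolute constants $c,C$ such that the following holds. Let $\Sigma$ be any covariance matrix with $\Lambda\|\Sigma\|^{1/2}\le cn$, and put $D=\log\det(I+\Lambda^2\Sigma)$.*

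*(i) If $D\ge Cn$, then w.h.p. $\mathcal N(\Lambda)$ interpolates every labeling.*

*(ii) If $D\le cn$, then w.h.p. $\mathcal N(\Lambda)$ does not interpolate random labels.*

The two quantities are comparable when all eigenvalues of $\Lambda^2\Sigma$ are $O(1)$. Larger eigenvalues contribute only their logarithms.

### 5.2 Optimistic Rate for the Log Loss

We return to $\Sigma=I_d$, allow general labels, and add an assumption.

**(C)** $\alpha\to\infty$, and $\alpha\le(1-\varepsilon)\log_2n$ for a fixed $\varepsilon>0$.

An interpolant of noisy labels oscillates rapidly, so we study its local averages. For $\gamma\in(0,1)$, let $x'=\sqrt{1-\gamma^2}\,x+\gamma z$ with independent $z\sim N(0,I_d)$. Put
$$\bar h_s(x')=\mathbb E[(s\,h(x))_+\mid x']\quad(s=\pm1),\qquad I_\gamma=H(y\mid x')-H(y\mid x),$$
where $H$ is Shannon entropy. The number $I_\gamma$ does not depend on $d$ and tends to zero with $\gamma$.

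**Theorem 3.** *Assume (A), (B) and (C). Fix $\beta,\gamma\in(0,1)$ and $\theta\ge0$ with $e^{\theta\alpha}=o(n)$. W.h.p., every interpolant $h\in\mathcal N(e^{\theta\alpha})$ satisfies*
$$\mathbb E\log\frac1{\beta+\bar h_y(x')}\le\theta+I_\gamma+o(1).\tag{4}$$

Since $\beta$ and $\gamma$ can be arbitrarily small, the log loss of the local average is essentially at most $\frac dn\log\Lambda$. The following norm bound matches this.

**Theorem 4.** *Assume (A), (B) and (C). Fix a unit vector $v$ supported on the first $k$ coordinates and a step function $f:\mathbb R\to(0,1)$ with finitely many steps. Put $f_{+1}=f$ and $f_{-1}=1-f$. If $\theta>\mathbb E\log(1/f_y(\langle v,x\rangle))$, then $\Lambda^*\le e^{\theta\alpha}$ w.h.p.*

For interpolants, (1) says $L(h)\le\Lambda^2d/n$. Once the outputs are clipped, the best possible bound is as follows.

**Corollary 1.** *In the setting of Theorem 3, put $\Lambda=e^{\theta\alpha}$. W.h.p., every interpolant $h\in\mathcal N(\Lambda)$ satisfies*
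$$L(h)\le4\,(1-\Lambda^{-d/n})+o(1).$$
*For the labels $y\equiv1$, some interpolant attains this bound up to $o(1)$ w.h.p.*

### 5.3 Tempered Overfitting

For a unit vector $w$, let $H(w)=H(y\mid\langle w,x\rangle)$, and let $H^*=\inf_wH(w)$.

**Corollary 2.** *Assume (A), (B) and (C). Let $\hat h=\phi(\langle\hat w,\cdot\rangle)$ be any interpolant in $\mathcal N(\Lambda^*)$. Then, in probability,*
$$\frac dn\log(1+\Lambda^*)\to H^*,\qquad H(\hat w)\to H^*,\qquad L(\hat h)-2\,\mathbb E\operatorname{Var}(y\mid\langle\hat w,x\rangle)\to0 .$$
*If $k=1$, then $L(\hat h)\to2\,\mathbb E\operatorname{Var}(y\mid x)$. If in addition $\mu$ is not almost surely constant, then $|\hat w_1|\to1$.*

Minimizing the complexity of the network therefore selects the most informative projection. Along that projection, the link spends the correct fraction of its length at each label. This makes its local averages accurate and doubles its square loss.

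## 6 Conclusion

We computed the minimal complexity of a weight-tied interpolant and used it to measure the slack in the bound of Zhou et al. (2023). Several questions remain. We do not know the exact threshold for a fixed value of $n/d$, and for general covariance our answer holds only up to constants. We treat only the Euclidean norm, and our bounds on the test error concern clipped outputs. Finally, our constructions are existence proofs and give no efficient way to find the interpolants.

## References

- Bickel, Kur and Nadler (2018). Projection pursuit in high dimensions. *PNAS*.
- Bruna, Regev, Song and Tang (2021). Continuous LWE. *STOC*.
- Bubeck, Li and Nagaraj (2021). A law of robustness for two-layers neural networks. *COLT*.
- Bubeck and Sellke (2021). A universal law of robustness via isoperimetry. *NeurIPS*.
- Cover (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*.
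- Cover and Hart (1967). Nearest neighbor pattern classification. *IEEE Trans. Information Theory*.
- Gardner (1988). The space of interactions in neural network models. *J. Phys. A*.
- Garnaev and Gluskin (1984). The widths of a Euclidean ball. *Dokl. Akad. Nauk SSSR*.
- Gordon (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.*
- Joshi, Vardi and Srebro (2024). Noisy interpolation learning with shallow univariate ReLU networks. *ICLR*.
- Kashin (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*.
- Koehler, Zhou, Sutherland and Srebro (2021). Uniform convergence of interpolators: Gaussian width, norm bounds, and benign overfitting. arXiv:2106.09276.
- Kornowski, Yehudai and Shamir (2023). From tempered to benign overfitting in ReLU neural networks. *NeurIPS*.
- Manoj and Srebro (2023). Shortest program interpolation learning. *COLT*.
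- Maurey (1991). Some deviation inequalities. *GAFA*.
- Micciancio and Regev (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Computing*.
- Montanari and Zhou (2022). Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526.
- Ordentlich, Regev and Weiss (2022). New bounds on the density of lattice coverings. *JAMS*.
- Rogers (1959). Lattice coverings of space. *Mathematika*.
- Shephard (1974). Combinatorial properties of associated zonotopes. *Canadian J. Math.*
- Shmalo (2026). A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778.
- Song, Zadik and Bruna (2021). On the cryptographic hardness of learning single periodic neurons. *NeurIPS*.
- Zhou, Dai, Koehler and Srebro (2023). Uniform convergence with square-root Lipschitz loss. arXiv:2306.13188.

## A Organization of the Appendices

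Appendix B collects standard facts and three lemmas. Appendix C proves the covering result behind our constructions. Appendix D proves Theorem 1. Appendix E proves Proposition 1 and Theorem 2. Appendix F proves the results of Sections 5.2 and 5.3.

## B Preliminaries

### B.1 Standard Facts

We write $|\mathcal E|$ for the Haar measure of $\mathcal E\subset\mathbb T^n$. Sums involving subsets of $\mathbb T^n$ are taken modulo one. A *standard* matrix has independent $N(0,1)$ entries.

**(F1) Gaussian matrices** (Gordon 1985, combined with Gaussian concentration). Let $Z$ be a standard $n\times m$ matrix and let $\Gamma$ be diagonal with $\|\Gamma\|\le1$. Let $T$ be a compact set of unit vectors in $\mathbb R^n$, and put $W(T)=\mathbb E\max_{v\in T}\langle g,v\rangle$ for $g\sim N(0,I_n)$. Each of the following holds with probability at least $1-e^{-t^2/2}$:
$$\|Z\Gamma\|\le\sqrt{\operatorname{Tr}\Gamma^2}+\sqrt n+t,\qquad\min_{v\in T}\|\Gamma Z^Tv\|\ge\sqrt{\operatorname{Tr}\Gamma^2}-1-W(T)-t .$$
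In particular, if $\Sigma=I_d$ and $d\le n$, the event $\Omega=\{\|X\|\le3\sqrt n\}$ holds w.h.p.

**(F2) Concentration on the torus.** For closed $\mathcal E\subset\mathbb T^n$, we have $|\mathcal E|\,(1-|\mathcal E+tB_n|)\le e^{-t^2/4}$. This follows from the same inequality for Gaussian measure (Maurey 1991), because Haar measure is a 1-Lipschitz image of Gaussian measure.

**(F3) Wrapped Gaussians.** The density of $N(0,s^2)$ modulo one is $1+2\sum_{j\ge1}e^{-2\pi^2j^2s^2}\cos(2\pi jx)$. For $s\ge1$, it lies within $e^{-s^2}$ of one.

**(F4) Balls and caps.** Let $\omega_j=\operatorname{vol}(B_j)$. The duplication formula gives $\omega_j^2\,j!=(2\pi)^j\,\frac1\pi\int_0^\pi\sin^j t\,dt$, so
$$(2\pi)^j/(j+1)\le\omega_j^2\,j!\le(2\pi)^j .$$
A cap of angle $\vartheta\le\pi/2$ on the sphere of $\mathbb R^d$ has normalized measure at least $\sin^{d-1}\vartheta/(2d)$. To see this, project the cap onto its base and use $\omega_d\le2\omega_{d-1}$.

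**(F5) Short integer vectors.** For $0<\tau\le\frac12$,
$$\#\{z\in\mathbb Z^n:\|z\|^2\le\tau n\}\le\tau^{-\tau n}\sum_z\tau^{\|z\|_1}=\tau^{-\tau n}\Big(\frac{1+\tau}{1-\tau}\Big)^n\le e^{\tau n(3+\log(1/\tau))}.$$

### B.2 Three Lemmas

The first lemma is the source of the constant $\sqrt{2/\pi}$.

**Lemma 1.** *Let $Z$ be a standard $n\times m$ matrix and $Q$ an axis-parallel box with sides $a_1,\dots,a_n$. For all $r,\Delta>0$,*
$$\mathbb E\operatorname{vol}(Q+rZB_m)\le(1+2\pi r^2/\Delta^2)^{m/2}\prod_{i=1}^n(a_i+\Delta).$$

*Proof.* Adding a segment of length $a$ to a compact convex set increases its volume by $a$ times the volume of its projection along the segment. By induction,
$$\operatorname{vol}(Q+rZB_m)=\sum_{S\subset[n]}\operatorname{vol}_{|S|}(rZ_SB_m)\prod_{i\notin S}a_i,$$
where $Z_S$ consists of the rows in $S$. For $|S|=j$, the volume in the summand is $\omega_jr^j\det(Z_SZ_S^T)^{1/2}$, and $\mathbb E\det(Z_SZ_S^T)=j!\binom mj$. By Jensen's inequality and (F4), the expectation of this volume is at most
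$$\Big[\tbinom mj(2\pi r^2)^j\Big]^{1/2}\le\Delta^j(1+2\pi r^2/\Delta^2)^{m/2}.$$
Summing over $S$ proves the lemma. ∎

The second lemma turns a small Euclidean error into a small error in every coordinate.

**Lemma 2.** *Let $Z$ be a standard $n\times m$ matrix with $64\le m\le n$, and put $\lambda=\sqrt{2\log(64n/m)}$. With probability at least $1-e^{-m/128}$,*
$$\sqrt m\,B_n\subset2ZB_m+[-8\lambda,8\lambda]^n .$$
*On this event, if $\eta\le1$ and $\delta\le\eta m/(24n)$, then $\delta\sqrt n\,B_n\subset ZB_m+[-\eta,\eta]^n$.*

*Proof.* Let $T$ be the set of unit vectors with $\|v\|_1\le\sqrt m/(8\lambda)$. For $v\in T$ we have $\langle g,v\rangle\le\lambda\|v\|_1+\|(|g|-\lambda)_+\|$. Since $\mathbb E(|g_1|-\lambda)_+^2\le e^{-\lambda^2/2}$, it follows that $W(T)\le\sqrt m/4$.

By (F1), with the stated probability $\|Z^Tv\|\ge\sqrt m/2$ on $T$. Then $\sqrt m\le2\|Z^Tv\|+8\lambda\|v\|_1$ for every unit vector $v$. This inequality between support functions is the first inclusion. The second follows from $\lambda\le3\sqrt{n/m}$. ∎

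**Lemma 3.** *Let $R_1\ge R_2\ge\dots$ be the eigenvalues of $\Lambda\Sigma^{1/2}$. Suppose that $\eta\in(0,1)$ and $\sum_j\min(R_j,\eta)^2\le\eta^2n$. There is a non-random set $\mathcal F\subset\mathcal N(\Lambda)$ with*
$$\log\#\mathcal F\le\sum_{R_j\ge\eta}\log(3R_j/\eta)+C(1+R_1)/\eta^2$$
*such that w.h.p. every $h\in\mathcal N(\Lambda)$ is within $12\eta$ of some $h'\in\mathcal F$ in both the empirical and the population $L_2$ norms.*

*Proof.* Write $h=\psi(\langle v,z\rangle)$, where $z$ is standard Gaussian, $\psi$ is 1-Lipschitz, and $v$ lies in the ellipsoid with semi-axes $R_j$. Consider the section of this ellipsoid spanned by the axes with $R_j\ge\eta$. By a volume comparison, it has an $\eta$-net of size at most $\prod_{R_j\ge\eta}(3R_j/\eta)$.

Let $v'$ be the net point nearest to the projection of $v$, and put $\Gamma=\operatorname{diag}(\min(R_j,\eta))$. Then $v-v'\in\sqrt2\,\Gamma B_d$. By (F1), the whitened design $Z$ satisfies $\|Z\Gamma\|\le3\eta\sqrt n$ w.h.p. On this event, $\|Z(v-v')\|\le5\eta\sqrt n$ and $\|Zv'\|\le3R_1\sqrt n$.

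Next, approximate $\psi$ within $\eta$ on $[-R_1/\eta,R_1/\eta]$ by one of $\exp(C(1+R_1)/\eta^2)$ fixed 1-Lipschitz links. At most a fraction $9\eta^2$ of the values $\langle v',z_i\rangle$ fall outside this interval. So the empirical distance is at most $5\eta+\eta+6\eta$. The same calculation applies to the population distance. ∎

## C Covering the Torus

**Proposition 2.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $m,m'\le n$, let $0<\eta\le\frac12$, and let $n^{-1/10}\le\delta\le c_0\eta m'/n$. Let $G$ have $m+m'$ independent columns with laws $N(0,R_j^2I_n)$, where $R_j\ge1/\delta$ for $j>m$. If $\mathcal E\subset\mathbb T^n$ is closed and*
$$|\mathcal E|\prod_{j\le m}(\delta^2R_j)\ge1,$$
*then $\mathcal E+2GB_{m+m'}+[-\eta,\eta]^n=\mathbb T^n$ w.h.p., uniformly in all the parameters.*

*Proof.* We take $c_0$, and hence $\delta$, small enough for the numerical inequalities below.

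**Step 1: growing the set.** Let $G_1$ be the first $m$ columns, and put $\mathcal E_1=\mathcal E+G_1B_m$. Draw $q$ uniformly from $\mathcal E$ and $u\sim N(0,I_m/(2m))$. Let $F_0$ be the density of $q$, and let $F$ be the density of $q+G_1u$ on $\mathbb T^n$ given $G_1$. Since $\|u\|\le1$ with probability at least $\frac12$, Cauchy–Schwarz gives $|\mathcal E_1|\,\|F\|_2^2\ge\frac14$. By Parseval's identity,
$$\mathbb E\|F\|_2^2=\sum_{\xi\in\mathbb Z^n}|\hat F_0(\xi)|^2\,\mathbb Ee^{-2\pi^2\|G_1^T\xi\|^2/m}=\sum_\xi|\hat F_0(\xi)|^2\prod_{j\le m}\Big(1+\frac{4\pi^2R_j^2\|\xi\|^2}m\Big)^{-1/2}.$$
The terms with $\|\xi\|^2>\delta^4n$ sum to at most $|\mathcal E|^{-1}\prod_{j\le m}(\delta^2R_j)^{-1}\le1$. Each remaining term is at most one, and by (F5) there are at most $e^{\delta^3n/2}$ of them. Markov's inequality gives $|\mathcal E_1|\ge e^{-\delta^3n}$ with probability at least $1-8e^{-\delta^3n/2}$.

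**Step 2: shrinking the complement.** Let $U_0$ be the complement of $\mathcal E_1+\delta\sqrt nB_n$. By (F2), $|U_0|\le e^{-\delta^2n/5}$.

Normalize the last $m'$ columns of $G$ to obtain a standard matrix $Z$. Let $g_1,\dots,g_J$ be its first $J=\lceil4\log_2(1/\delta)\rceil$ columns, and define
$$U_j=U_{j-1}\cap(U_{j-1}+\delta^{-1/2}g_j).$$
By (F3), the density of $\delta^{-1/2}g_j$ on $\mathbb T^n$ is at most $\exp(ne^{-1/\delta})\le e^{\delta^2n/20}$. So the conditional expectation of $|U_j|$ is at most $e^{\delta^2n/20}|U_{j-1}|^2$.

Put $v_j=e^{\delta^2n/10}|U_j|$. With probability at least $1-Je^{-\delta^2n/20}$, we have $v_j\le v_{j-1}^2$ for all $j\le J$. Since $v_0\le e^{-\delta^2n/10}$, this gives
$$|U_J|\le e^{-n/(10\delta^2)}<\eta^n .$$
Hence $U_J$ contains no cube of side $\eta$. Equivalently,
$$\mathcal E_1+\delta\sqrt nB_n+\sum_{j\le J}\{0,\delta^{-1/2}g_j\}+[-\eta/2,\eta/2]^n=\mathbb T^n .$$

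**Step 3: removing the Euclidean ball.** Let $Z'$ be the remaining $m'-J\ge m'/2$ columns of $Z$. By Lemma 2, w.h.p. $\delta\sqrt nB_n\subset Z'B_{m'-J}+[-\eta/2,\eta/2]^n$.

The coefficients placed on $Z$ have norm at most $\sqrt{J/\delta+1}\le1/\delta$. Since $R_j\ge1/\delta$ for $j>m$, the corresponding coefficients on the last $m'$ columns of $G$ have norm at most one. The coefficients on $G_1$ also have norm at most one. ∎

## D Proof of Theorem 1

In this appendix, $\alpha_0$ is large and the constants in $O(\cdot)$ are absolute. Note that $d/\alpha\ge n/\log_2^2n$, so polynomial factors in $n$ are $e^{o(d/\alpha)}$.

### D.1 The Lower Bound

Fix $\Lambda$ between $\frac12\sqrt{2/\pi}\,2^\alpha$ and $\sqrt{2/\pi}\,2^\alpha$. Put $\Delta=2/\Lambda$ and $r=\alpha^{-2}$, so that $\Delta\le r$. Say that $w$ *separates* if $|\langle w,x_i-x_j\rangle|\ge\Delta$ whenever $y_i\ne y_j$. By (2), we need to bound the probability of the event $\mathcal A$ that some unit vector separates.

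**Localization.** For a unit vector $\nu$, let $\mathcal A_\nu$ be the event that some vector in $\nu+(rB_d\cap\nu^\perp)$ separates. If a unit vector $w$ separates and its angle to $\nu$ is at most $\arctan r$, then $w/\langle w,\nu\rangle$ shows that $\mathcal A_\nu$ holds. Averaging over $\nu$, and using rotation invariance and (F4), we get
$$\Pr(\mathcal A\cap\Omega)\le2d\,(1+r^{-2})^{(d-1)/2}\Pr(\mathcal A_{e_1}\cap\Omega).\tag{5}$$

**Discretizing the link.** On $\mathcal A_{e_1}\cap\Omega$, the separating vector satisfies $\|Xw\|\le4\sqrt n$. Put $T=\log^2n$. There is a set $I$ of exactly $n-\lceil16n/T^2\rceil$ indices whose projections lie in $[-T,T]$.

Cut this interval into cells of length $\Delta/\alpha$. Color each cell by the label of the projections from $I$ that it contains, and leave it blank if it contains none. Take the convex hull of each maximal run of one color, ignoring blanks. This produces colored intervals at mutual distance at least $\Delta'=\Delta(1-2/\alpha)$.

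The number of choices for $I$ and the coloring is at most
$$\exp\big(O(n/\log^3n)+O(\alpha\Lambda T)\big)=e^{o(d/\alpha)},$$
because $\Lambda\le n^{1-\varepsilon}$. Fix one such choice.

Split each interval longer than $2r$ into pieces with lengths in $[r,2r]$, and put $J^+=J$ for each such piece $J$. For an interval $J$ that was not split, put $J^+=J+[-\Delta'/2,\Delta'/2]$. The intervals $J^+$ have disjoint interiors and lengths at most $3r$. They also satisfy
$$\operatorname{length}(J)+\Delta'\le(1+\Delta/r)\operatorname{length}(J^+).$$

**Counting boxes.** Write $X_I=[g,Z]$, where $g$ is the first column. The projections lie in some box $Q=\prod_{i\in I}J_i$ whose colors match the labels. For a fixed box, the colors match with probability $2^{-|I|}$, independently of $X$. In addition, we must have $g\in Q+rZB_{d-1}$.

If this last condition holds on $\Omega$, then $\|g\|\le3\sqrt n$, and $g$ is within $6r\sqrt n$ of every point of $Q^+=\prod_iJ_i^+$. So the Gaussian density at $g$ is at most $e^{36rn}$ times its minimum on $Q^+$. Integrating over $g$ and then applying Lemma 1 with $\Delta'$ gives
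$$\Pr(g\in Q+rZB_{d-1},\ \Omega)\le e^{36rn}(1+\Delta/r)^n\Big(1+\frac{2\pi r^2}{\Delta'^2}\Big)^{(d-1)/2}\Pr(g\in Q^+).$$

The boxes $Q^+$ have disjoint interiors, so the last factors sum to at most one. Moreover, $rn$ and $n\Delta/r$ are $O(d/\alpha)$, and
$$(1+r^{-2})(1+2\pi r^2/\Delta'^2)=\tfrac\pi2\Lambda^2\,(1+O(1/\alpha)).$$
Combining these estimates with (5), we obtain
$$\Pr(\mathcal A\cap\Omega)\le e^{O(d/\alpha)}\,2^{-n}\big(\sqrt{\pi/2}\,\Lambda\big)^d .$$
For $\Lambda=(1-C/\alpha)\sqrt{2/\pi}\,2^\alpha$ with $C$ large, the right side is at most $e^{-d/\alpha}$. This proves part (ii).

### D.2 A Body That Barely Overlaps Itself

**Lemma 4.** *Let $\alpha_0\le\alpha\le\log_2n$. Put $R=2^\alpha/(2\sqrt{2\pi}\,\alpha)$, $Q=Q_{1/(2\alpha)}$ and $K=Q+RXB_d$. W.h.p., the image of $K$ in $\mathbb T^n$ has measure at least $\exp(-Cd\,\alpha^{-1/3}\log\alpha)$.*

*Proof.* We construct a random point $p\in K$ that has small density and few integer translates in $K$. Let $a=\frac12(1-1/\alpha)$ be the side of $Q$.

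**The random point.** Draw the following independently of each other and of $X$: a uniform $d$-subset $S\subset[n]$, a uniform point $w\in RB_d$, and uniform coordinates $q_i\in(-a/2,a/2)$ for $i\notin S$. Let $\lambda\in\mathbb R^S$ solve $X_S^T\lambda=e_1$. Almost surely all its coordinates are nonzero. Put $q_i=\frac a2\operatorname{sign}\lambda_i$ for $i\in S$, and let $p=q+Xw$.

Given $X$, the point $p$ determines $(S,q,w)$. To see this, suppose that $q+Xw=\tilde q+X\tilde w$ for two such triples. Since $q$ maximizes $\langle\lambda,q_S\rangle$ over $Q$,
$$\tilde w_1-w_1=\langle\lambda,q_S-\tilde q_S\rangle\ge0 .$$
By symmetry, equality holds, which forces $\tilde q_S=q_S$. Hence $\tilde w=w$ and $\tilde q=q$. Finally, $S$ is the set of indices with $|q_i|=a/2$.

Therefore the conditional density of $p$ given $X$, evaluated at $p$, is $1/V$, where
$$V=\tbinom nd\,a^{n-d}\,\omega_dR^d\,|\det X_S|\ \ge\ \frac{|\det X_S|}{(n+1)^{3/2}\sqrt{d!}} .$$
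The inequality uses $\binom nd\ge\alpha^d(1-1/\alpha)^{d-n}/(n+1)$, the definition of $R$, and (F4).

The square of $\det X_S$ is a product of independent variables $\chi_1^2,\dots,\chi_d^2$, and $\log(\chi_j^2/j)$ has mean and variance $O(1/j)$. By Chebyshev's inequality, $V\ge e^{-\sqrt d}$ w.h.p.

**Its translates.** If $z\in\mathbb Z^n$ and $p+z\in K$, then
$$z=q'-q+Xv\quad\text{for some }q'\in Q\text{ and }v\text{ with }\|w+v\|\le R .$$
Call such a $v$ a *witness* for $z$. Put $r=\alpha^{-2/3}$. We count the vectors $z$ on the event $\Omega$, according to the length of a witness.

*Case 1: $\|v\|\le r$.* Since $|q_i'-q_i|\le\frac12$, we have $|z_i|\le2|(Xv)_i|$ for all $i$. So $\|z\|^2\le36nr^2$. By (F5), there are at most $\exp(Cd\alpha^{-1/3}\log\alpha)$ such $z$.

*Case 2: $r\le\|v\|\le\alpha$.* We show that w.h.p. there is no such witness. Fix $v$ of norm $s\ge r$ and an index $i\notin S$.

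The event $q_i\ge a/2-r/8$ has probability at least $r/4$. Independently, the event $-\langle x_i,v\rangle\in[r/4,3/8]+\mathbb Z$ has probability at least $c$. For $s\le1$, this is because it contains the event $-\langle x_i,v\rangle/s\in[1/4,3/8]$. For $s\ge1$, it follows from (F3). When both events occur, $q_i-\langle x_i,v\rangle$ is at distance at least $r/8$ from $[-a/2,a/2]+\mathbb Z$.

These trials are independent over $i\notin S$. By the Chernoff bound, with probability at least $1-e^{-crn}$,
$$\operatorname{dist}(q-Xv,\ Q+\mathbb Z^n)\ge c_1r^{3/2}\sqrt n=c_1\sqrt n/\alpha$$
for an absolute constant $c_1>0$. Take a $c_1/(4\alpha)$-net of the shell $r\le\|v\|\le\alpha$, of size at most $(C\alpha^2)^d$. Since $rn=d\alpha^{1/3}$, the inequality holds w.h.p. at every net point. On $\Omega$, the distance is then positive on the whole shell.

*Case 3: $\|v\|\ge\alpha$.* Let $N$ be the number of $z$ with such a witness. For a unit vector $\nu$, let $N_\nu$ be the number of $z$ with a witness satisfying $\langle v,\nu\rangle\ge\sqrt\alpha$. By the cap bound in (F4), $N$ is at most $e^{O(d/\alpha)}$ times the average of $N_\nu$ over the sphere.

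Fix $\nu$, and put $g=X\nu$ and $X'=X(I-\nu\nu^T)$. Condition on $X'$, $S$, $w$ and $(q_i)_{i\notin S}$. Then $g$ is still standard Gaussian. The vector $\lambda$ satisfies $(X'_S)^T\lambda=(I-\nu\nu^T)e_1$, so it lies on a line determined by the conditioning. A line meets at most $d+1$ open orthants. Hence $q$ is one of at most $d+1$ candidates that do not depend on $g$.

Round $\langle v,\nu\rangle\in[\sqrt\alpha,2R]$ up to a multiple $t$ of $n^{-2}$. There are at most $3n^3$ possible values of $t$. On $\Omega$, we have
$$z\in tg-q-X'w+\tilde Q+RX'B_d,$$
where $\tilde Q$ is the centered cube of side $a+1/n$. Fix $t$ and a candidate $q$. By (F3), the expectation over $g$ of the number of integer points in this set is at most $(1+e^{-\alpha})^n\operatorname{vol}(\tilde Q+RX'B_d)$. Lemma 1 with $\Delta=1/(2\alpha)$ gives
$$\mathbb E\operatorname{vol}(\tilde Q+RX'B_d)\le(1+4^\alpha)^{d/2}\big(\tfrac12+\tfrac1n\big)^n\le e^2(1+4^{-\alpha})^{d/2}.$$
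It follows that $\mathbb E[N\mathbf 1_\Omega]\le e^{O(d/\alpha)}$. By Markov's inequality, $N\le e^{O(d/\alpha)}$ w.h.p.

**Conclusion.** Put $M=\exp(Cd\alpha^{-1/3}\log\alpha)$ with $C$ large. Let $K'$ be the set of points of $K$ at which the conditional density is at most $e^{\sqrt d}$ and which have at most $M$ integer translates in $K$. We have shown that $p\in K'$ w.h.p.

So, w.h.p. over $X$, the set $K'$ has conditional probability at least $\frac12$, and hence volume at least $\frac12e^{-\sqrt d}$. The quotient map to $\mathbb T^n$ is at most $M$-to-one on $K'$, which proves the lemma. ∎

### D.3 The Upper Bound

Put $m=\lceil d\alpha^{-5/4}\rceil$ and $d_1=d-2m$. Then $\alpha_1=n/d_1=\alpha+O(\alpha^{-1/4})$. Apply Lemma 4 to the first $d_1$ columns of $X$. Let $R$ be the radius in that lemma, and let $\mathcal E$ be the image of $K$.

Condition on these columns. Apply Proposition 2 to the other $2m$ columns multiplied by $R/\alpha$, with $m'=m$, $\eta=\alpha^{-2}$ and $\delta=\alpha^{-5}$. Its volume hypothesis holds because
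$$m\log(\delta^2R/\alpha)\ge m\alpha/2\ge d\alpha^{-1/4}/2\ge\log(1/|\mathcal E|).$$
Thus $Q_\Delta+R(1+2/\alpha)XB_d$ covers $\mathbb T^n$, where $\Delta=1/(2\alpha_1)-2\alpha^{-2}$. By (3), every labeling satisfies
$$\Lambda^*(y)\le4\alpha_1R\,(1+O(1/\alpha))=\sqrt{2/\pi}\;2^\alpha\,(1+O(\alpha^{-1/4})).$$
This proves part (i).

Finally, suppose that the projections occupy $P$ plateaus of $\phi_\Delta$. Then $P^3\le C(1+\|Xw\|^2)\le Cn4^\alpha$. Joining the occupied plateaus by linear pieces gives a network of width $O(P)=O(n^{1-2\varepsilon/3})$. ∎

## E Other Dimensions and Covariances

### E.1 Proof of Proposition 1

Suppose first that $n/d\to0$. By (F1), all singular values of $X$ are $(1+o(1))\sqrt d$. Clipping the minimal norm linear interpolant gives the upper bound. For the lower bound, every interpolant in $\mathcal N(\Lambda)$ satisfies
$$(1-o(1))\sqrt n\le\|y-\phi(0)\mathbf 1\|\le\Lambda\|X\| .$$

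Now let $d\le n/\log_2n$, and fix a small $\tau>0$.

**Upper bound.** Put $\Delta=d/n^{2+\tau}$, and let $g$ be the first column of $X$. If $d\le n^{\tau/2}$, then w.h.p. no two entries of $g$ are within $\Delta$, so $\Lambda^*\le2/\Delta$.

Otherwise, sort the sample so that $g$ is increasing, and put
$$t_i=\max_{0\le l<i}\big(3l\Delta-(g_i-g_{i-l})\big).$$
The numbers $g_i+t_i$ are $3\Delta$-separated. The expected number of $i$ with $g_i-g_{i-l}\le3l\Delta$ is at most $n\binom nl(3l\Delta)^l\le n(3en\Delta)^l$. Summing over $l$ gives $\mathbb E\|t\|^2\le Cn^2\Delta^3$. Hence $\|t\|\le\Delta\sqrt d\,n^{-\tau/4}$ w.h.p.

Lemma 2, applied to the other $d-1$ columns, gives $u\perp e_1$ with $\|u\|\le1$ and $\|Xu-t\|_\infty\le\Delta/2$. The projections on $e_1+u$ are $2\Delta$-separated, so again $\Lambda^*\le2/\Delta$.

**Lower bound.** Suppose that $d\ge n^{1-\tau/2}$. Add independent Gaussian coordinates until the dimension is $\lceil n/((1-\tau/4)\log_2n)\rceil$. This cannot increase $\Lambda^*$, so Theorem 1 gives $\Lambda^*\ge cn^{1-\tau/4}\ge n^{2-\tau}/d$.

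Suppose instead that $d<n^{1-\tau/2}$, and put $\Delta=d/n^{2-\tau/4}=o(1/n)$. Fix a unit vector $w$ and $\lfloor1/\Delta\rfloor$ disjoint cells of length $\Delta$ in $[0,1]$. With a Poisson$(n/2)$ number of samples, each cell independently receives both labels with probability at least $c(n\Delta)^2$. The Poisson number is at most $n$ with probability at least $\frac12$. So, with $n$ samples, the probability that no cell receives both labels is at most $2e^{-cn^2\Delta}=2e^{-cdn^{\tau/4}}$.

Take a union bound over an $n^{-3}$-net of the sphere, which has size $e^{O(d\log n)}$. On $\Omega$, it follows w.h.p. that every unit vector projects two opposite labels within $2\Delta$. Hence $\Lambda^*\ge1/\Delta$. ∎

### E.2 Proof of Theorem 2

Work in the eigenbasis of $\Sigma$, with $R_j$ as in Lemma 3 and $R_j=0$ for $j>d$.

**Part (ii).** Take $\eta=1/24$. Since $\sum_j\min(R_j,1)^2\le2D$, Lemma 3 applies when $c$ is small. It gives $\log\#\mathcal F=O(D+1+R_1)\le n/16$. An interpolant would yield some $h'\in\mathcal F$ with $\sum_iy_ih'(x_i)\ge n/2$. By Hoeffding's inequality, this has probability at most $e^{n/16-n/8}$.

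**Part (i).** Suppose first that $\sum_j\min(R_j,1)^2\ge16n$. Put $\Gamma=\operatorname{diag}(\min(R_j,1))$, and let $Z$ be the whitened design. By (F1), w.h.p.
$$\sqrt nB_n\subset Z\Gamma B_d\subset\Lambda XB_d .$$
So clipped linear predictors interpolate every labeling.

Otherwise, $R_j<1$ for $j>16n$, and these indices contribute at most $16n$ to $D$. By monotonicity,
$$\sum_{j\le n}\log(1+R_j^2)\ge D/16-n .$$
Put $A=10^3/c_0$. Let $l$ be the largest $j\le n$ with $R_j\ge An/j$, and let $l=0$ if there is none. The indices $l<j\le n$ contribute $O(n)$ to the last sum, so $\sum_{j\le l}\log R_j\ge D/48-O(n)$. Since $R_1\le n$, we get $l\ge n/\log n$ when $C$ is large.

Put $m=m'=\lfloor l/2\rfloor$, $\eta=1/16$ and $\delta=c_0\eta m/n$. Then $R_j/16\ge1/\delta$ for $j\le2m$. Since $m\log(16/\delta^2)=O(n)$, we also have
$$\sum_{j\le m}\log(\delta^2R_j/16)\ge D/144-O(n)\ge n\log8 .$$
Apply Proposition 2 to $\mathcal E=[-\frac1{16},\frac1{16}]^n$ and the first $2m$ columns of $\Lambda X/16$. It shows that $Q_{1/4}+(\Lambda/8)XB_d$ covers $\mathbb T^n$, and (3) completes the proof. ∎

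## F Labels with Signal

Put $\mu'=\mathbb E[y\mid x']$ and $e_\gamma=\|\mu(x)-\mu(x')\|_{L_2}$. The number $e_\gamma$ does not depend on $d$, and it tends to zero with $\gamma$ by strong continuity of the Ornstein–Uhlenbeck semigroup. Since $\mu'$ is the best approximation of $\mu(x)$ by a function of $x'$, we have $\|\mu(x)-\mu'\|_{L_2}\le e_\gamma$. Continuity of the binary entropy then gives $I_\gamma\to0$.

### F.1 Proof of Theorem 3

Draw a noisy copy $x_i'$ of each $x_i$, independently. Fix $\eta\in(0,1)$, and let $\mathcal F$ be the net from Lemma 3. Then $\log\#\mathcal F\le\theta n+o(n)$. For $h'\in\mathcal F$, consider the independent variables
$$M_i=\frac{\beta+(y_ih'(x_i))_+}{\beta+\bar h'_{y_i}(x_i')}\cdot\frac{\Pr(y_i\mid x_i')}{\Pr(y_i\mid x_i)} .$$
Summing over $y_i$ and then averaging over $x_i$ given $x_i'$ shows that $\mathbb EM_i\le1$. By Markov's inequality and a union bound, w.h.p.
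$$\sum_i\log M_i\le\log\#\mathcal F+\log n\quad\text{for all }h'\in\mathcal F .$$

By the law of large numbers, the average logarithm of the second factor in $M_i$ tends to $-I_\gamma$. If $h'$ approximates an interpolant $h$ as in Lemma 3, then the average of $\log(\beta+(y_ih'(x_i))_+)$ is at least $-12\eta/\beta$. Hence
$$\frac1n\sum_i\log\frac1{\beta+\bar h'_{y_i}(x_i')}\le\theta+I_\gamma+12\eta/\beta+o(1).$$

Each $\bar h'_s$ is a Gaussian smoothing at scale $\gamma$ of a ridge function with values in $[0,1]$, so it belongs to $\mathcal N(1/\gamma)$. By Lemma 3, this class has nets of size $e^{o(n)}$ at every fixed accuracy. Hoeffding's inequality, applied for each label $s$, therefore lets us replace the left side by its expectation, with a uniform error $o(1)$.

By Jensen's inequality, $\|\bar h_s-\bar h'_s\|_{L_2}\le12\eta$. So replacing $h'$ by $h$ changes the expectation by at most $24\eta/\beta$. Since $\eta$ was arbitrary, (4) follows. ∎

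### F.2 Proof of Theorem 4

Let $\ell=\mathbb E\log(1/f_y(\langle v,x\rangle))$, and fix $\zeta\in(0,1)$ with $\ell+3\zeta<\theta$. Let $f_{\min}$ be the smallest value of $f_{+1}$ and $f_{-1}$. Put
$$\eta=\zeta f_{\min}/12,\qquad R=e^{\alpha(\ell+2\zeta)},\qquad t_i=\langle v,x_i\rangle .$$

**The link.** For each integer $j$, assign $[j,j+f(j/R)]$ to a set $A_{+1}$, and assign $[j+f(j/R),j+1]$ to a set $A_{-1}$. For $u\in A_s$, let
$$\phi(u)=s\min\big(1,\operatorname{dist}(u,A_{-s})/\eta\big).$$
This link is $(1/\eta)$-Lipschitz.

**Fitting almost all points.** Condition on the labels and the first $k$ columns of $X$. Take the arc $[0,f(t_i)]$ if $y_i=1$ and the arc $[f(t_i),1]$ otherwise. Remove length $3\eta$ from each end, and call the result $I_i$. By the law of large numbers, $\mathcal E=\prod_iI_i$ has measure at least $e^{-n(\ell+\zeta)}$ w.h.p.

Put $m'=\lceil d/\alpha\rceil$, $m=d-k-2m'$, $\delta=\alpha^{-3}$ and $\rho=R\alpha^{-11}$. Then $m\log(\delta^2\rho)=(1-o(1))\,n(\ell+2\zeta)$. So Proposition 2 applies to the next $m+m'$ columns multiplied by $\rho$. It gives a vector $u$ on those coordinates with $\|u\|\le2\rho$, such that each
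$$s_i=Rt_i+\langle u,x_i\rangle$$
is within $\eta$ of $I_i$ modulo one. If $f(\lfloor s_i\rfloor/R)=f(t_i)$, it follows that $\operatorname{dist}(s_i,A_{-y_i})\ge2\eta$. Call the other indices *bad*.

**Fitting the rest.** A bad index either has $|\langle u,x_i\rangle|>R\alpha^{-7}$, or has $t_i$ within $2\alpha^{-7}$ of a jump of $f$. On $\Omega$, there are at most $36n\alpha^{-8}$ indices of the first kind. The expected number of the second kind is $O_f(n\alpha^{-7})$. So w.h.p. at most $\delta^2n$ indices are bad.

Move each bad $s_i$ to the midpoint of the correctly labeled interval in its unit cell. The total displacement has norm at most $\delta\sqrt n$. By Lemma 2, a vector $u'$ of norm at most one on the last $m'$ coordinates realizes this displacement within $\eta$ at every sample point.

Put $w=Rv+u+u'$. Then $\phi(\langle w,\cdot\rangle)$ interpolates, and its Lipschitz constant is at most $2R/\eta\le e^{\theta\alpha}$. ∎

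### F.3 Proof of Corollary 1

We have
$$\mathbb E(yh(x))_+=\mathbb E\sum_s\tfrac{1+s\mu(x)}2(sh(x))_+,\qquad\mathbb E\,\bar h_y(x')=\mathbb E\sum_s\tfrac{1+s\mu'}2(sh(x))_+ .$$
These differ by at most $e_\gamma$. By (4) and Jensen's inequality,
$$\mathbb E(yh(x))_+\ge e^{-\theta-I_\gamma}-\beta-e_\gamma-o(1).$$
Since $(h-y)^2\le4(1-(yh)_+)$, letting $\beta,\gamma\to0$ gives the upper bound.

Now let $y\equiv1$. The case $\theta=0$ is trivial. For $\theta>0$, run the construction in F.2 with a constant $f$ slightly larger than $e^{-\theta}$ and with $\zeta$ small. The link has period one and equals $-1$ on an arc of length $1-f-2\eta$. Since $\|w\|\ge R\to\infty$, (F3) gives $L(h)\ge4(1-f-2\eta)-o(1)$. Letting $f\downarrow e^{-\theta}$ and $\zeta\to0$ completes the proof. ∎

### F.4 Proof of Corollary 2

Every projection of $x$ is a projection of its first $k$ coordinates plus independent noise. So $H^*$ is the infimum of $H(v)$ over unit vectors $v$ supported on those coordinates. Truncate $\Pr(y=1\mid\langle v,x\rangle)$ away from $0$ and $1$, and approximate it in $L_1$ by step functions. Theorem 4 then gives $\Lambda^*\le e^{\theta\alpha}$ w.h.p. for every $\theta>H^*$.

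Since $H^*\le\log2$, assumption (C) allows us to apply Theorem 3 for all $\theta$ up to a value slightly above $H^*$. Let $h=\phi(\langle w,\cdot\rangle)$ be an interpolant in $\mathcal N(e^{\theta\alpha})$. Put
$$t=\langle w,x\rangle,\qquad t'=\langle w,x'\rangle,\qquad p_s=\Pr(y=s\mid t'),\qquad q_s=\frac{\beta+\bar h_s(x')}{1+2\beta}.$$
The numbers $q_s$ are functions of $t'$ with $q_{+1}+q_{-1}\le1$. The left side of (4) equals
$$H(y\mid t')+\mathbb E\,\mathrm{KL}(p\|q)-\log(1+2\beta).$$
Since $t'$ is a noisy version of $t$, we have $H(y\mid t')\ge H(w)$. Therefore
$$\big(H(w)-H^*\big)+\mathbb E\,\mathrm{KL}(p\|q)\le\theta-H^*+I_\gamma+2\beta+o(1).\tag{6}$$

Both terms on the left are non-negative. Taking $\beta$ and $\gamma$ small shows that w.h.p. there is no such interpolant when $\theta<H^*$. This proves the first limit. Taking $\theta\downarrow H^*$ as well proves that $H(\hat w)\to H^*$.

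For the test error, put $\kappa=\mathbb E\sum_s|p_s-\bar h_s(x')|$. Pinsker's inequality, with the missing mass of $q$ placed on a third symbol, gives
$$\kappa\le\sqrt{2\,\mathbb E\,\mathrm{KL}(p\|q)}+2\beta .$$
By (6), this can be made arbitrarily small for $h=\hat h$. We have $\mathbb E|h|=\mathbb E(\bar h_{+1}+\bar h_{-1})\ge1-\kappa$, so $\mathbb Eh^2=1-O(\kappa)$. Also,
$$\mathbb E[yh(x)]=\mathbb E[\mu'(\bar h_{+1}-\bar h_{-1})]+O(e_\gamma)=\mathbb E\big(\mathbb E[y\mid t']\big)^2+O(e_\gamma+\kappa).$$
The variable $\mathbb E[y\mid t']$ is within $e_\gamma$ in $L_2$ of $\mathbb E[\mu(x')\mid t']$, which has the same law as $\mathbb E[y\mid t]$. Hence
$$L(h)=1+\mathbb Eh^2-2\,\mathbb E[yh]=2\,\mathbb E\operatorname{Var}(y\mid t)+O(e_\gamma+\kappa).$$
This proves the third limit.

Finally, let $k=1$, so that $H^*=H(y\mid x)$. By Pinsker's inequality, $H(\hat w)\to H^*$ implies that $\mathbb E[y\mid\langle\hat w,x\rangle]-\mu(x)\to0$ in $L_2$. This gives the limit of $L(\hat h)$. The Hermite expansion of $\mu$ shows that
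$$\operatorname{Var}\big(\mathbb E[y\mid\langle\hat w,x\rangle]\big)\le\hat w_1^2\operatorname{Var}\mu(x).$$
The left side tends to $\operatorname{Var}\mu(x)$. If this variance is positive, then $|\hat w_1|\to1$. ∎
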